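# On Steffensen's method on scales of Banach spaces: a sharp Bruno condition and the optimal number of predictor steps

Claude

*Autonomous unpublished manuscript*

**MSC:** 65J15, 47J25, 65L12

**Keywords:** Steffensen's method; modified Newton's method; semilocal convergence; accessibility; loss of derivatives; Bruno condition

## Abstract

The predictor–corrector method of Ezquerro, Hernández, Romero and Velasco takes $N$ modified Newton steps and then turns to Steffensen's method. We study how far it extends to differential operators, for which a Steffensen step can lose derivatives. Under Kantorovich's conditions with $h<1/2$ on a scale of Banach spaces, it converges for large $N$ if the losses have a finite Bruno sum. We prove matching lower bounds for a periodic quasilinear diffusion equation and its finite difference discretizations. For a ball of smooth data defined by log-convex bounds on the derivatives, let $B$ be the Bruno sum of the bounds, truncated at the mesh scale. The least $N$ that works on the ball of radius $h<1/2$ is $B/\log(1/q)+O_h(\log(2+B))$, where $q=1-\sqrt{1-2h}$. Without a predictor, the largest admissible radius is $e^{-B}$, up to an absolute factor. If $B=\infty$, a single smooth datum defeats every $N$, although Newton's method converges.

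## 1. Introduction

Let $F$ be a nonlinear operator between two Banach spaces, and suppose that a solution $x^*$ of
$$F(x)=0 \tag{1}$$
is to be computed from a starting point $x_0$. Kantorovich's conditions are

- (C1) $\|F(x_0)\|\le\alpha$,
- (C2) $\Gamma_0=[F'(x_0)]^{-1}$ exists and $\|\Gamma_0\|\le\beta$,
- (C3) $\|F'(x)-F'(y)\|\le k\|x-y\|$.

They ensure the convergence of Newton's method when $h=k\alpha\beta^2\le1/2$ and the domain of $F$ is large enough [2].

Steffensen's method uses $[x_n,x_n+F(x_n);F]$ in place of $F'(x_n)$, where
$$[x,y;F]=\int_0^1F'(x+\tau(y-x))\,d\tau . \tag{2}$$
It keeps order two, but its accessibility, that is, its set of admissible starting points, can be much smaller. To recover the starting points of Newton's method, Ezquerro, Hernández, Romero and Velasco [1] proposed the method
$$\begin{cases}
x_{j+1}=x_j-\Gamma_0F(x_j), & 0\le j<N,\\
z_0=x_N,\quad z_{n+1}=z_n-[z_n,z_n+F(z_n);F]^{-1}F(z_n), & n\ge0.
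\end{cases}\tag{3}$$
The predictor is the modified Newton's method, and $N=0$ gives Steffensen's method. For $h<1/2$, Theorem 5 of [1] provides an a priori value of $N$.

That theorem concerns operators of one space into itself, as do related convergence criteria and later predictors [3,4]. Kantorovich's theorem needs no such restriction. It applies to differential operators, and Newton's method is then mesh independent under standard assumptions [5]. For a differential operator, $z+F(z)$ still makes sense if $z$ is smooth, but it is rougher than $z$. Candela [6] stresses the inconsistency of this sum and avoids it by rescaling with $F'(x_0)$, which gives a different method.

Our aim is to find out how far method (3) itself can be taken, and with how many predictor steps. The answer is expressed by the *Bruno sum*
$$\mathcal B(\sigma)=\sum_{n\ge0}2^{-n-1}\log\sigma_n$$
of a nondecreasing sequence $\sigma_n\ge1$.

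The use of quadratic convergence to overcome a loss of regularity is classical [7,8]. So is the role of Bruno sums in such estimates [9]; see [10] for an abstract account and [11] for weighted norms on smooth functions. Our sufficient condition follows these ideas. The main work lies in the converse, where we solve Steffensen's recurrence backwards, so that it gains derivatives. We know of no earlier sharp regularity threshold for Steffensen's method.

In Section 2, we prove the semilocal convergence of (3) on a scale of Banach spaces, for $h<1/2$, when the losses have a finite Bruno sum.

In Section 3, we consider the periodic problem
$$-\big((1-u)u'\big)'+u-\tfrac12u^2=g-g'' \tag{4}$$
and its discretization with $m$ nodes, always with $x_0=0$. The value $m=\infty$ stands for (4) itself. The data satisfy
$$\|g^{(2j)}\|_\infty\le h\,((2j)!)^2\mu_0\cdots\mu_{j-1},\qquad j\ge0,$$
where $h<1/2$ and $1\le\mu_0\le\mu_1\le\cdots$. Newton's method converges for all of them.

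In Section 4, we construct data for which the corrector breaks down. In Section 5, we show that the upper and lower bounds meet. If $B$ is the Bruno sum of $\min\{\mu_n,m^2\}$, the least $N$ that works for all these data is
$$\frac{B}{\log(1/q)}+O_h\big(\log(2+B)\big),\qquad q=1-\sqrt{1-2h}.$$
If $B=\infty$, one datum defeats every $N$. For $N=0$, the largest admissible $h$ is $e^{-B}$ up to an absolute factor. This last statement has the same form as Yoccoz's estimate for the size of Siegel discs [12], although no small divisors occur here.

Finally, in Section 6, we deduce how $N$ must grow as the mesh is refined.

We write $q(c)=1-\sqrt{1-2c}$, $q=q(h)$ and $\theta=1-q$. The letter $C$ denotes positive constants that depend only on $h$. Empty products equal $1$.

## 2. The predictor–corrector method on a scale of Banach spaces

### 2.1. Semilocal convergence of the predictor

We recall the following classical result [2].

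**Theorem 1.** *Let $X,Y$ be Banach spaces and let $F$ be continuously differentiable from the ball $\|x-x_0\|_X<1/(k\beta)$ into $Y$. Suppose that (C1)–(C3) hold and $0<h<1/2$. Then Newton's method and the modified Newton's method remain in the ball $\|x-x_0\|_X\le q/(k\beta)$ and converge to a solution $x^*$ of (1).*

Since $F(x_{j+1})=([x_j,x_{j+1};F]-F'(x_0))(x_{j+1}-x_j)$ for the predictor, it follows that
$$\|F(x_N)\|\le\alpha q^N. \tag{5}$$

### 2.2. Semilocal convergence of the corrector

Let $X_0\subseteq X_1\subseteq\cdots$ and $Y_0\subseteq Y_1\subseteq\cdots$ be Banach spaces contained in a common vector space, with inclusions of norm at most one. We call them a *scale with losses* $1\le\sigma_0\le\sigma_1\le\cdots$ if
$$Y_n\subseteq X_{n+1},\qquad \|v\|_{X_{n+1}}\le\sigma_n\|v\|_{Y_n}.$$
Step $n$ of the corrector is taken in the pair $(X_{n+1},Y_{n+1})$. The setting of [1] is $X_n=Y_n=X$ and $\sigma_n=1$.

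**Theorem 2.** *Let $x_0\in X_0$. Suppose that $F$ satisfies the hypotheses of Theorem 1 in every pair $(X_n,Y_n)$, with the same $\alpha,\beta,k$. Put $b=2\beta/\theta$ and $K=2kb(1+b)$. If $\mathcal B(\sigma)<\infty$ and*
$$2K\alpha\,q^Ne^{\mathcal B(\sigma)}\le1, \tag{6}$$
*then method (3) is well defined and $\|z_n-x^*\|_{X_n}\le(b/K)\,2^{-2^n}$ for all $n\ge0$.*

**Proof.** Let $S_n=\sum_{j\ge0}2^{-j-1}\log\sigma_{n+j}$. Then $S_n\ge\log\sigma_n\ge0$ and $2S_n=\log\sigma_n+S_{n+1}$. Put $\epsilon_n=\|F(z_n)\|_{Y_n}$. We prove by induction that
$$Ke^{S_n}\epsilon_n\le2^{-2^n},\qquad \|z_n-x_0\|_{X_n}\le\frac q{k\beta}+\frac bK\sum_{j<n}2^{-2^j}. \tag{7}$$
For $n=0$, this follows from Theorem 1 in $(X_0,Y_0)$, (5) and (6).

Suppose that (7) holds for $n$. As $k\beta b/K\le\theta/4$ and $\sum_j2^{-2^j}<1$, we have
$$k\beta\|z_n-x_0\|_{X_n}\le q+\frac\theta4,\qquad k\beta\|F(z_n)\|_{X_{n+1}}\le k\beta\sigma_n\epsilon_n\le\frac{k\beta}{2K}\le\frac\theta4.$$
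By (C3) and the Banach lemma, $[z_n,z_n+F(z_n);F]$ has an inverse from $Y_{n+1}$ to $X_{n+1}$ of norm at most $b$. The step $w=z_{n+1}-z_n$ therefore satisfies $\|w\|_{X_{n+1}}\le b\epsilon_n$, which gives the second inequality for $n+1$. Moreover,
$$F(z_{n+1})=\int_0^1\big(F'(z_n+\tau w)-F'(z_n+\tau F(z_n))\big)w\,d\tau ,$$
so $\epsilon_{n+1}\le\frac k2(b+\sigma_n)b\epsilon_n^2\le K\sigma_n\epsilon_n^2$. Hence $Ke^{S_{n+1}}\epsilon_{n+1}\le(Ke^{S_n}\epsilon_n)^2$, and the induction is complete.

Finally, $F(z_n)=[x^*,z_n;F](z_n-x^*)$, and the Banach lemma in $(X_n,Y_n)$ gives $\|z_n-x^*\|_{X_n}\le b\epsilon_n$. □

## 3. Newton's method versus Steffensen's method for a quasilinear equation

### 3.1. The equation and its discretizations

Let $m\in\{3,4,\dots\}\cup\{\infty\}$ and $\delta=1/m$. For finite $m$, let $\mathbb T_m$ be the grid $\delta\mathbb Z/\mathbb Z$ and put
$$Du(t)=\frac{u(t+\delta)-2u(t)+u(t-\delta)}{\delta^2}.$$
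For $m=\infty$, let $\mathbb T_\infty=\mathbb R/\mathbb Z$ and $Du=u''$. A *datum* is a real function $g\in C^\infty(\mathbb R/\mathbb Z)$. We consider
$$F(u)=L\big(u-\tfrac12u^2-g\big),\qquad L=I-D,\qquad x_0=0. \tag{8}$$
Then (1) is problem (4) if $m=\infty$, and a system of $m$ equations otherwise.

Let $X=C(\mathbb T_m)$ with the maximum norm $\|\cdot\|$. The operator $L$ is injective on $X$, in the sense of distributions when $m=\infty$. Let $Y=LX$ with $\|Lu\|_Y=\|u\|$. If $\|g\|_\infty\le h<1/2$, then (C1)–(C3) hold with $\alpha=h$ and $\beta=k=1$. So Newton's method and the predictor converge to $x^*=1-\sqrt{1-2g}$ for every $m$.

The predictor gives $x_j=P_j(g)$, where
$$P_0(x)=0,\qquad P_{j+1}(x)=x+\tfrac12P_j(x)^2 .$$
The divided difference (2) is $[u,v;F]w=L\big((1-\frac{u+v}2)w\big)$. For finite $m$, it coincides with the usual componentwise divided difference. The corrector is
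$$\rho_n=g-z_n+\tfrac12z_n^2,\qquad a_n=1-z_n+\tfrac12L\rho_n,\qquad z_{n+1}=z_n+\frac{\rho_n}{a_n}. \tag{9}$$
We say that (3) *breaks down* if some $a_n$ has a zero in $\mathbb T_m$, so that the divided difference is not invertible. We say that it *succeeds* if it does not break down and $z_n\to x^*$ uniformly.

Let $1\le\mu_0\le\mu_1\le\cdots\le\infty$ and $M_j=\mu_0\cdots\mu_{j-1}$. We define
$$\|g\|_\mu=\sup_{j\ge0}\frac{\|g^{(2j)}\|_\infty}{((2j)!)^2M_j},\qquad \bar\mu_j=\min\{\mu_j,m^2\},\qquad B=B(\mu,m)=\mathcal B(\bar\mu). \tag{10}$$
An infinite $M_j$ leaves the corresponding derivative unrestricted. The factorials ensure that there are cut-off functions of finite norm.

### 3.2. A scale adapted to the data

**Lemma 3.** *Let $B<\infty$, $\|g\|_\mu\le h$ and $R>1$. There is a scale, with $\|u\|\le\|u\|_{X_n}$, on which (8) satisfies (C1)–(C3) with*
$$\beta=k=1,\qquad\alpha=h\Big(1+\frac4{R-1}\Big),\qquad\mathcal B(\sigma)=B+\log(592R^2).$$

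**Proof.** Let $\nabla u=(u(\cdot+\delta)-u)/\delta$, or $\nabla u=u'$ if $m=\infty$. Put
$$w_i=2R(i+1)\,\bar\mu_{\lfloor i/2\rfloor}^{1/2},\qquad W_{n,j}=2^{nj}w_{2n}\cdots w_{2n+j-1},\qquad \|u\|_{X_n}=\sum_{j\ge0}\frac{\|\nabla^ju\|}{j!\,W_{n,j}}.$$
Let $X_n$ be the space of functions of finite norm, and let $Y_n=LX_n$ with $\|Lu\|_{Y_n}=\|u\|_{X_n}$.

The weights are nondecreasing in $n$ and satisfy $W_{n,i}W_{n,j-i}\le W_{n,j}$. Leibniz's rule, for derivatives or differences, gives
$$\|\nabla^j(uv)\|\le\sum_i\binom ji\|\nabla^iu\|\,\|\nabla^{j-i}v\|.$$
Thus each $X_n$ is a unital Banach algebra, and we may take $\beta=k=1$.

Next, $\|\nabla^jDu\|=\|\nabla^{j+2}u\|$ and
$$\frac{(j+2)!\,W_{n,j+2}}{j!\,W_{n+1,j}}=\frac{(j+1)(j+2)}{2^j}\,4^nw_{2n}w_{2n+1}\le36R^2\,16^n\bar\mu_n .$$
So we may take $\sigma_n=37R^2\,16^n\bar\mu_n$, which has the stated Bruno sum.

It remains to estimate $\|F(0)\|_{Y_0}=\|g\|_{X_0}$. We claim that
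$$\|\nabla^{2j}g\|\le h\,4^j((2j)!)^2\,\bar\mu_0\cdots\bar\mu_{j-1}.$$
This is immediate for $m=\infty$. For finite $m$, use $\|\nabla^{2j}g\|\le(4m^2)^{j-s}\|g^{(2s)}\|_\infty$, where $s$ is the number of $i<j$ with $\mu_i\le m^2$.

The generator $A$ of a strongly continuous contraction semigroup satisfies $\|Au\|^2\le4\|u\|\,\|A^2u\|$ [13]. This applies to $\nabla$ and bounds the odd orders. For all $j\ge1$ we obtain
$$\|\nabla^jg\|\le4h\,2^j(j!)^2\prod_{i<j}\bar\mu_{\lfloor i/2\rfloor}^{1/2}=4hR^{-j}j!\,W_{0,j}.$$
Summing over $j$ gives $\|g\|_{X_0}\le\alpha$. □

## 4. Breakdown of the corrector

Throughout this section, $0<c\le h<1/2$ and $N\ge0$. We look for a datum with $g(0)=c$ such that $a_n(0)=0$ for some $n$. We first prescribe the residuals at the origin. We then find the derivatives, or the nearby grid values, of a datum that produces them, and finally extend these to a smooth function.

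### 4.1. Inversion of the predictor

The residual left by the predictor is $\rho_0=Q_N(g)$, where
$$Q_N=P_{N+1}-P_N=\prod_{i=0}^NU_i,\qquad U_0(x)=x,\qquad U_i=\tfrac12(P_i+P_{i-1})\quad(i\ge1).$$

**Lemma 4.** *We have $Q_N(c)\ge c\,q(c)^N/C$. Moreover, there is $\varepsilon=\varepsilon(h)\in(0,\theta^2/128]$ with the following property. For all $c$ and $N$ there is a holomorphic function $G$ on $|w|<4\varepsilon$, real for real $w$, such that*
$$Q_N\big(c(1+G(w))\big)=Q_N(c)(1+w),\qquad |G(w)|\le4|w|.$$

**Proof.** The sequence $P_i(c)$ increases to $q(c)$, and $q(c)-P_{i+1}(c)\le q\cdot(q(c)-P_i(c))$. Hence $U_i(c)\ge q(c)\big(1-\frac12(q^i+q^{i-1})\big)$ for $i\ge1$. The product of the last factors converges to a positive number, which proves the first assertion.

The polynomials $U_i(x)/x$ have nonnegative coefficients and take values in $[1/2,2]$ on $[0,1/2]$. So the functions $U_i(c(1+\zeta))/U_i(c)$ are bounded by $8$ on $|\zeta|\le\theta^2$. At $\zeta=0$ they equal $1$ and have derivative at least $1$. By Cauchy's estimates, on a disc $|\zeta|\le\zeta_0(h)\le1$ their logarithms are defined and have derivatives with real part at least $1/2$.

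Let $\psi$ be the mean of these logarithms over $0\le i\le N$. Then $\psi(0)=0$ and $|\psi(\zeta)-\psi(\zeta')|\ge|\zeta-\zeta'|/2$. Thus $\psi^{-1}$ is holomorphic on $|w|<\zeta_0/2$, with $|\psi^{-1}(w)|\le2|w|$. Take $G(w)=\psi^{-1}\big(\log(1+w)/(N+1)\big)$ and $\varepsilon=\min\{\zeta_0/16,\theta^2/128\}$. □

### 4.2. The residuals at the origin

Let $1\le\lambda_0\le\lambda_1\le\cdots$ be finite numbers. We shall arrange that $L\rho_j(0)=\lambda_j\rho_j(0)$ until the last step. By (9), the values $v_j$ of $1-z_j$ and $r_j$ of $\rho_j$ at the origin must then be given by $v_0=1-P_N(c)$, $r_0=Q_N(c)$ and
$$d_j=\frac{r_j}{v_j+\lambda_jr_j/2},\qquad v_{j+1}=v_j-d_j,\qquad r_{j+1}=\tfrac12d_j(d_j+\lambda_jr_j). \tag{11}$$
We take (11) as the definition of these sequences.

By induction, $v_j^2=1-2c+2r_j$ and $0<d_j\le r_j/v_j\le v_j/2$. Hence $\theta\le v_j\le1$, $0<r_j<1/2$ and
$$r_j-r_{j+1}=\tfrac12d_j(v_j+v_{j+1})\ge\theta d_j>0.$$
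If $\lambda_jr_j\le1$, then $r_j/2\le d_j\le r_j/\theta$, and so
$$\frac{\lambda_jr_j^2}4\le r_{j+1}\le\frac{\lambda_jr_j^2}{\theta^2},\qquad r_j-r_{j+1}\ge\frac{\theta r_j}2. \tag{12}$$
If this happened for every $j$, the first inequality would give
$$0>2^{-j}\log(r_j/4)\ge\log(r_0/4)+\sum_{i<j}2^{-i-1}\log\lambda_i\qquad(j\ge0).$$
Therefore
$$\mathcal B(\lambda)>\log(4/r_0)\quad\Longrightarrow\quad\lambda_nr_n>1\ \text{ for some }n. \tag{13}$$

### 4.3. An algebra of even polynomials

The following device treats differences and derivatives together. Fix $n\ge0$. The central factorials
$$p_l(t)=\prod_{i=0}^{l-1}(t^2-i^2\delta^2)$$
satisfy the classical identity $Dp_l=2l(2l-1)p_{l-1}$ for $l\ge1$. Indeed, both sides are even polynomials with the same leading term, and for $\delta>0$ both vanish at $i\delta$ for $|i|\le l-2$. The case $\delta=0$ is immediate.

Let $\mathcal A$ be the algebra of even real polynomials modulo $p_{n+2}$, with basis $p_0,\dots,p_{n+1}$. By the *stencil* we mean the nodes $i\delta$ with $|i|\le n+1$ if $\delta>0$, and a small neighbourhood of $0$ if $\delta=0$. An even function on the stencil, smooth if $\delta=0$, defines an element of $\mathcal A$ through its interpolating or Taylor polynomial. This correspondence respects products.

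We write $u\equiv_sv$ if the coefficients of $p_0,\dots,p_s$ agree. This means that $u=v$ at the nodes with $|i|\le s$ or, if $\delta=0$, that their derivatives at $0$ agree up to order $2s$. The relation is preserved by smooth pointwise operations, and $u\equiv_{s+1}v$ implies $Du\equiv_sDv$.

Define a linear operator $\mathcal I$ on $\mathcal A$ by $\mathcal Ip_l=p_{l+1}/((2l+1)(2l+2))$. Then $(\mathcal Iu)(0)=0$ and $D\mathcal Iu\equiv_nu$. Given $0<\kappa_0\le\cdots\le\kappa_n=\kappa_{n+1}=\cdots$, put
$$\Big|\sum_l\xi_lp_l\Big|_j=\sum_l\frac{|\xi_l|}{\kappa_j\cdots\kappa_{j+l-1}}.$$

**Lemma 5.** *If $2(n+2)^3\delta^2\kappa_n\le1$, then for $u,v\in\mathcal A$ and $j\ge0$,*
$$|u|_{j+1}\le|u|_j,\qquad|\mathcal Iu|_j\le\frac{|u|_{j+1}}{2\kappa_j},\qquad|uv|_j\le2|u|_j|v|_j .$$

**Proof.** The first two inequalities follow from the definitions. For the third, use
$$(t^2-i^2\delta^2)p_l=p_{l+1}+(l^2-i^2)\delta^2p_l .$$
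The ideal generated by $p_i$ is spanned by the $p_l$ with $l\ge i$. On this ideal, multiplication by $t^2-i^2\delta^2$ therefore has norm at most
$$\frac1{\kappa_{j+i}}+(n+1)^2\delta^2\le\frac1{\kappa_{j+i}}\Big(1+\frac1{2(n+2)}\Big).$$
Applying this for $i=0,\dots,l-1$ gives $|p_lv|_j\le e^{1/2}|p_l|_j|v|_j$. Now expand $u$ in the basis. □

Suppose that $\Phi$ is holomorphic and bounded by $E$ on the polydisc of radius $4\varepsilon$ in $\mathbb C^3$, with real Taylor coefficients. Lemma 5 and Cauchy's estimates give
$$|u|_j,|v|_j,|w|_j\le\varepsilon\quad\Longrightarrow\quad|\Phi(u,v,w)|_j\le E\sum_{\nu\in\mathbb N_0^3}2^{-|\nu|}=8E. \tag{14}$$
Evaluation at a node is multiplicative, and so is bounded by $2|\cdot|_j$. Hence the power series in (14) represents the ordinary composition on the stencil.

### 4.4. Solving the corrector backwards

**Lemma 6.** *There is $\Lambda=\Lambda(h)\ge1$ with the following property. Let $n$ be the first index with $\lambda_nr_n>1$, and suppose that $2\Lambda(n+2)^3\delta^2\lambda_n\le1$. Let $J$ be the number of indices with $\lambda_j=1$. Then $J\le n$, and there are real numbers $\xi_l$ with*
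$$|\xi_l|\le\Lambda^l\lambda_0\cdots\lambda_{l-1},\qquad J<l\le n+1,$$
*such that (3) breaks down for every datum $g$ with $\|g\|_\infty\le h$ that is even on the stencil and satisfies*
$$g\equiv_{n+1}c\Big(1+\sum_{l=J+1}^{n+1}\xi_lp_l\Big). \tag{15}$$

**Proof.** As $r_n<1/2$, we have $\lambda_n>2$, so $J\le n$.

First, we express $L\rho_j$ in terms of $\rho_j$ and $\rho_{j+1}$. For scalars $x,\rho,\tilde\rho$, let $v=\sqrt{1-2x+2\rho}$ and $\tilde v=\sqrt{1-2x+2\tilde\rho}$ be the principal square roots, and put
$$H(x,\rho,\tilde\rho)=\frac{\tilde\rho\,(v+\tilde v)}{\rho-\tilde\rho}-\frac{2(\rho-\tilde\rho)}{v+\tilde v}.$$
Since $v^2-\tilde v^2=2(\rho-\tilde\rho)$, we have
$$v+\tfrac12H(x,\rho,\tilde\rho)=\frac\rho{v-\tilde v}. \tag{16}$$
With $G$ and $\varepsilon$ from Lemma 4, define for $j<n$
$$\Phi_j(w_0,w,\tilde w)=\frac{1+w}{\lambda_j}-\frac{H\big(c(1+G(w_0)),\,r_j(1+w),\,r_{j+1}(1+\tilde w)\big)}{\lambda_jr_j}.$$
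Let $\Phi_n$ be the constant $(1+2v_n/r_n)/\lambda_n$, which lies in $(0,3]$.

On the polydisc of radius $4\varepsilon$, the two radicands in $\Phi_j$ differ from $v_j^2$ and $v_{j+1}^2$ by at most $20\varepsilon\le\theta^2/2$. Together with (12), this gives
$$\theta\le|v+\tilde v|\le3,\qquad\frac{\theta r_j}4\le|\rho-\tilde\rho|\le2r_j,\qquad|\tilde\rho|\le\frac{2\lambda_jr_j^2}{\theta^2}.$$
So every $\Phi_j$ is holomorphic there and bounded by $E=30/\theta^3$. Also, (11) and (16) give $H(c,r_j,r_{j+1})=\lambda_jr_j$, whence
$$\Phi_j(0,0,0)=0\qquad(j<J). \tag{17}$$

Second, we solve in $\mathcal A$ the system
$$u_j=\lambda_j\,\mathcal I\,\Phi_j(u_0,u_j,u_{j+1})\quad(j<n),\qquad u_n=\lambda_n\,\mathcal I\,\Phi_n. \tag{18}$$
Take $\Lambda=4E/\varepsilon$ and $\kappa_j=\Lambda\lambda_{\min\{j,n\}}$, so that Lemma 5 applies. Consider the set of tuples $(u_0,\dots,u_n)$ with $u_j(0)=0$ and $|u_j|_j\le\varepsilon$. For such a tuple, each argument of $\Phi_j$ has $|\cdot|_{j+1}$-norm at most $\varepsilon$. By (14) and Lemma 5, the $j$th right-hand side of (18) has $|\cdot|_j$-norm at most $8E\lambda_j/(2\kappa_j)=\varepsilon$.

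Thus the right-hand sides map this set into itself. If two tuples agree in the sense of $\equiv_s$, their images agree in the sense of $\equiv_{s+1}$. Successive substitution from zero therefore becomes stationary and gives a solution of (18) in the set.

By (17), (18) and induction on $s$, we have $u_j\equiv_s0$ whenever $j+s\le J$. In particular, $G(u_0)\equiv_J0$. By (14), $|G(u_0)|_0\le128\varepsilon\le1$. Hence $G(u_0)=\sum_{l>J}\xi_lp_l$, with the stated bounds on $\xi_l$.

Third, let $g$ be as in the statement. On the stencil put
$$\hat\rho_j=r_j(1+u_j),\qquad\hat v_j=\sqrt{1-2g+2\hat\rho_j}.$$
Applying $D$ to (18) gives $L\hat\rho_j\equiv_nH(g,\hat\rho_j,\hat\rho_{j+1})$ for $j<n$. We may assume that $a_0,\dots,a_{n-1}$ have no zeros, since otherwise the method has already broken down. We claim that
$$1-z_j\equiv_{n+1-j}\hat v_j,\qquad\rho_j\equiv_{n+1-j}\hat\rho_j\qquad(0\le j\le n).$$
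We use the identity $(1-z_j)^2=1-2g+2\rho_j$. For $j=0$, the claim follows from Lemma 4 and $1-P_N(g)>0$. If it holds for some $j<n$, then (9) and (16) give
$$a_j\equiv_{n-j}\frac{\hat\rho_j}{\hat v_j-\hat v_{j+1}},\qquad1-z_{j+1}=1-z_j-\frac{\rho_j}{a_j}\equiv_{n-j}\hat v_{j+1},$$
and the identity gives the assertion for $\rho_{j+1}$.

Finally, $Du_n(0)=1+2v_n/r_n$, so
$$a_n(0)=v_n+\tfrac12r_n\big(1-Du_n(0)\big)=0.\qquad\square$$

Observe that $\rho_n(0)=r_n>0$, so the linear equation of step $n$ has no solution in $X$. The computation at the origin depends continuously on finitely many values or derivatives of $g$. So, for data close enough to $g$, the method either breaks down or produces an arbitrarily large $z_{n+1}$.

### 4.5. Construction of the datum

Let $I_N$ be the interval $|t|\le\frac18(N+2)^{-2}$.

**Theorem 7.** *Let $0<h<1/2$. There is $C_0=C_0(h)$ with the following property, for all $\mu$, $m$, $N\ge0$ and $0<c\le h$. If*
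$$B\ge\log\frac1{c\,q(c)^N}+C_0\log(N+2), \tag{19}$$
*then there is a smooth function $\gamma$, supported in $I_N$, with $\|\gamma\|_\mu\le1/(N+2)$, such that (3) breaks down on (8) for every datum with $\|g\|_\infty\le h$ and $g=c(1+\gamma)$ on $I_N$.*

**Proof.** If $m=\infty$ and some $\mu_j$ is infinite, replace each $\mu_j$ with $\min\{\mu_j,\exp(2^j)\}$. This keeps $B=\infty$ and strengthens the conclusion. So we may assume that all $\bar\mu_j$ are finite.

Fix an even smooth function $\chi$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, with $\|\chi^{(i)}\|_\infty\le A^i(i!)^{3/2}$ for all $i\ge0$ and some $A\ge1$. Such Gevrey cut-off functions exist [14, Sections 1.3–1.4]. Let $\Lambda_1=64A^2\Lambda$ and $T=C_1(N+2)^4$, where $C_1=C_1(h)$ is so large that
$$\frac{2\Lambda_1e^{\Lambda_1}}T\le\frac1{N+2},\qquad\frac{4A}{\sqrt T}\le\frac1{8(N+2)^2}. \tag{20}$$
In particular, $T\ge2\Lambda_1$. Define
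$$\lambda_j=\max\Big\{1,\ \max_{i\le j}\frac{\bar\mu_i}{T(i+2)^3}\Big\}.$$
By concavity, $\sum_j2^{-j-1}\log(j+2)\le\log3$, so $\mathcal B(\lambda)\ge B-\log(27T)$. If $C_0$ is large, (19) and Lemma 4 give $\mathcal B(\lambda)>\log(4/r_0)$. By (13), there is a first $n$ with $\lambda_nr_n>1$.

We have $\lambda_n>1$. If $n\ge1$, we also have $\lambda_n>\lambda_{n-1}$, because $r_n<r_{n-1}$. So the maximum that defines $\lambda_n$ is attained at $i=n$, and
$$T(n+2)^3\delta^2\lambda_n=\delta^2\bar\mu_n\le1. \tag{21}$$
Thus Lemma 6 applies. With its coefficients, put
$$\gamma=\sum_{l=J+1}^{n+1}f_l,\qquad f_l(t)=\xi_l\,p_l(t)\,\chi(t/\tau_l),\qquad\tau_l=\frac{2A}{\sqrt{T\lambda_{l-1}}}.$$
By (20), $\gamma$ is supported in $I_N$. By (21), $\tau_l\ge(n+1)\delta$, so the stencil lies in $I_N$ and all the cut-off factors equal $1$ on it. Hence (15) holds, and it only remains to estimate $\|\gamma\|_\mu$.

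The monic polynomial $\tau_l^{-2l}p_l(\tau_l\zeta)$ has its $2l$ zeros in $[-1,1]$, so it is bounded by $16^l$ for complex $|\zeta|\le3$. Its $i$th derivative is therefore bounded by $16^l\,i!$ on $[-2,2]$. Leibniz's rule gives
$$\begin{aligned}
\|f_l^{(2j)}\|_\infty&\le|\xi_l|\,16^l\,\tau_l^{2l-2j}(2A)^{2j}((2j)!)^{3/2}\\
&\le\Lambda_1^l\,((2j)!)^{3/2}\,\lambda_0\cdots\lambda_{l-1}\,(T\lambda_{l-1})^{j-l}.
\end{aligned}$$
We have $\lambda_i=1\le\mu_i$ for $i<J$, and $T\lambda_i\le\mu_i$ for $i\ge J$. With $s=\min\{j,J\}$, it follows that
$$\lambda_0\cdots\lambda_{l-1}(T\lambda_{l-1})^{j-l}\le M_jT^{s-l}.$$
Indeed, for $j\le l$ the left-hand side is at most $\lambda_0\cdots\lambda_{j-1}T^{j-l}$, and for $j>l$ it is at most $T^{J-l}M_l\,\mu_{l-1}^{j-l}$.

Since $((2j)!)^{1/2}\ge j!\ge s!$, we obtain
$$\frac{\|f_l^{(2j)}\|_\infty}{((2j)!)^2M_j}\le\frac{\Lambda_1^s}{s!}\Big(\frac{\Lambda_1}T\Big)^{l-s}\le e^{\Lambda_1}\Big(\frac{\Lambda_1}T\Big)^{l-J}.$$
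Summing over $l>J$ and using (20), we conclude that $\|\gamma\|_\mu\le2\Lambda_1e^{\Lambda_1}/T\le1/(N+2)$. □

## 5. Sharp bounds for the predictor–corrector method

### 5.1. Accessibility without a predictor

Let $h^*(\mu,m)$ be the supremum of the $h\in[0,1/2)$ such that Steffensen's method succeeds on (8) for all data with $\|g\|_\mu\le h$. The corresponding number for Newton's method is $1/2$.

**Theorem 8.** *There is an absolute constant $C_*$ such that, for all $\mu$ and $m$,*
$$C_*^{-1}e^{-B}\le h^*(\mu,m)\le C_*e^{-B}.$$

**Proof.** For the first inequality we may assume that $B<\infty$. Apply Lemma 3 with $R=5$ and $h=10^{-7}e^{-B}$. Then $\alpha=2h\le3/8$, so $K\le40$ in Theorem 2. As $e^{\mathcal B(\sigma)}=14800\,e^B$, condition (6) holds with $N=0$.

For the second, apply Theorem 7 with $h=1/4$ and $N=0$. For every $c\in(0,1/8]$ with $c\ge2^{C_0}e^{-B}$, the method breaks down for $g=c(1+\gamma)$. Since $\|g\|_\mu\le2c$, this gives $h^*\le2c$. If there is no such $c$, then $h^*\le1/2\le4\cdot2^{C_0}e^{-B}$. □

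### 5.2. The optimal number of predictor steps

Let $N^*(h,\mu,m)$ be the least $N$ such that (3) succeeds on (8) for all data with $\|g\|_\mu\le h$. We put $N^*=\infty$ if there is none. We can now state the main result.

**Theorem 9.** *Let $0<h<1/2$. There is a constant $C$, depending only on $h$, such that the following statements hold for operator (8), for all $\mu$ and $m$.*

*(i) If $B<\infty$ and $N\log(1/q)\ge B+C\log(2+B)$, then (3) succeeds for every datum with $\|g\|_\mu\le h$, and $\|z_n-x^*\|\le2^{-2^n}$.*

*(ii) If $N\log(1/q)+C\log(N+2)\le B$, then (3) breaks down for some datum with $\|g\|_\mu\le h$.*

*(iii) If $B=\infty$, there is one datum with $\|g\|_\mu\le h$ for which (3) breaks down for every $N\ge0$.*

*In particular, $N^*$ is finite if and only if $B$ is finite, and in that case*
$$N^*(h,\mu,m)=\frac B{\log(1/q)}+O_h\big(\log(2+B)\big). \tag{22}$$

**Proof.** First, we prove (i). Apply Lemma 3 with $R=1+8(1+B)/\theta^2$. Then $0<\alpha-h\le1/(1+B)$ and $1-2\alpha\ge\theta^2/2$. The Kantorovich parameter on this scale is $\alpha$. So $K\le C$ in Theorem 2, and
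$$\frac1{\log(1/q(\alpha))}\le\frac1{\log(1/q)}+\frac C{1+B}.$$
Condition (6) reads $N\log(1/q(\alpha))\ge B+\log(1184\,K\alpha R^2)$. It follows from the hypothesis if the constant there is large enough. The error bound follows from $b/K\le1$.

Second, we prove (ii). Take $c=h(N+2)/(N+3)$. Since $\log q(\cdot)$ is Lipschitz on $[2h/3,h]$,
$$\log\frac1{c\,q(c)^N}\le N\log(1/q)+C.$$
So (19) holds if the constant in the hypothesis is large enough. The datum $g=c(1+\gamma)$ of Theorem 7 satisfies $\|g\|_\mu\le c\,(1+\frac1{N+2})=h$.

Third, we prove (iii). Here $m=\infty$, and as in the proof of Theorem 7 we may assume that all $\mu_j$ are finite. For each $N$, let $\gamma_N$ be given by Theorem 7 with $c=h/2$. The intervals $I_N+\frac1{N+2}$ are pairwise disjoint and lie in $(0,1)$. Put
$$g(t)=\frac h2\Big(1+\sum_{N\ge0}\gamma_N\Big(t-\frac1{N+2}\Big)\Big).$$
As the supports are disjoint and $\|\gamma_N\|_\mu\le1/(N+2)$, the series converges in $\|\cdot\|_\mu$. Thus $g$ is smooth and $\|g\|_\mu\le3h/4$. The method commutes with translations, so Theorem 7 shows that it breaks down for every $N$.

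Finally, let $B<\infty$. Item (i) gives the upper bound in (22), and hence $\log(N^*+2)\le C\log(2+B)$. The hypothesis of (ii) cannot hold for $N=N^*$, which gives the lower bound. □

Theorem 9 also shows that Theorem 2 is sharp. By (22), the factor $e^{\mathcal B(\sigma)}$ in (6) cannot be replaced by a constant multiple of $e^{\eta\mathcal B(\sigma)}$ with $0<\eta<1$. Indeed, fix $R$ in Lemma 3 so large that $\alpha<1/2$ and $\log(1/q(\alpha))>\eta\log(1/q)$. The weakened condition would give $N^*\le\eta B/\log(1/q(\alpha))+O(1)$, which contradicts (22) as $B\to\infty$.

For an individual datum of (4) with $\|g\|_\infty\le h<1/2$, item (i) shows that (3) succeeds for all large $N$ whenever
$$\sum_{j\ge1}2^{-j}\log^+\|g^{(2j)}\|_\infty<\infty.$$
To see this, take $\mu_j=\max\{1,\max_{i\le j+1}\|g^{(2i)}\|_\infty/h\}$. This condition holds in every Gevrey class, whereas by (iii) infinite differentiability alone is not enough.

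## 6. Application

We now regard (8) as a system in $\mathbb R^m$ and refine the mesh. If the maximum norm is used for both the unknowns and the residuals, as in the discrete example of [1], the best constants are
$$\beta=1,\qquad k=\|L\|=1+4m^2,\qquad\alpha=\|Lg\|\ge\|g\|.$$
In that norm, the hypothesis $k\alpha\beta^2\le1/2$ of [1] forces $\|g\|\le1/(2+8m^2)$, however smooth $g$ is. Theorem 9 covers all amplitudes below $1/2$ on every mesh.

By monotone convergence, $B(\mu,m)$ increases to $\mathcal B(\mu)$ as $m\to\infty$. Hence Theorem 9 gives the following criterion.

**Corollary 10.** *Let $0<h<1/2$. There is an $N$ for which (3) succeeds on (8), for all finite $m$ and all data with $\|g\|_\mu\le h$, if and only if $\sum_j2^{-j}\log\mu_j<\infty$.*

Table 1 gives three examples, obtained by computing $B$ from (10) and applying Theorems 8 and 9. In the first row, $s\ge0$ is fixed and only the derivatives up to order $2s$ are controlled.

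**Table 1.** Accessibility and number of predictor steps for (8) as $m\to\infty$, with $h$ fixed in the last column.

| $\mu_j$ | $B$ | Order of $h^*$ | $N^*\log(1/q)$ |
|---|---|---|---|
| $1$ for $j<s$, $\infty$ for $j\ge s$ | $2^{1-s}\log m$ | $m^{-2^{1-s}}$ | $\sim2^{1-s}\log m$ |
| $\exp(2^j)$ | $\frac12\log_2\log m+O(1)$ | $(\log m)^{-1/\log4}$ | $\sim\frac12\log_2\log m$ |
| $\exp\big(2^j/(j+3)^2\big)$ | $\le1/4$ | $1$ | bounded |

Thus, for this equation, each further pair of bounded derivatives asymptotically halves the number of predictor steps required. No bound on finitely many derivatives makes that number independent of the mesh.

## References

[1] J.A. Ezquerro, M.A. Hernández, N. Romero, A.I. Velasco, On Steffensen's method on Banach spaces, J. Comput. Appl. Math. 249 (2013) 9–23.

[2] L.V. Kantorovich, G.P. Akilov, Functional Analysis, Pergamon Press, Oxford, 1982.

[3] I.K. Argyros, S. Hilout, On the convergence of Steffensen-type methods using recurrent functions, Rev. Anal. Numér. Théor. Approx. 38 (2009) 130–143.

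[4] M.A. Hernández-Verón, S. Yadav, Á.A. Magreñán, E. Martínez, S. Singh, An algorithm derivative-free to improve the Steffensen-type methods, Symmetry 14 (2022) 4.

[5] M. Weiser, A. Schiela, P. Deuflhard, Asymptotic mesh independence of Newton's method revisited, SIAM J. Numer. Anal. 42 (2005) 1830–1845.

[6] V.F. Candela, On the adimensional scale invariant Steffensen (ASIS) method, arXiv:2106.07603.

[7] J. Moser, A new technique for the construction of solutions of nonlinear differential equations, Proc. Natl. Acad. Sci. USA 47 (1961) 1824–1831.

[8] E. Zehnder, Generalized implicit function theorems with applications to some small divisor problems, I, Comm. Pure Appl. Math. 28 (1975) 91–140.

[9] A.D. Bruno, Analytic form of differential equations, Trans. Moscow Math. Soc. 25 (1971) 131–288.

[10] M. Garay, D. van Straten, A category of Banach space functors, arXiv:2010.02320.

[11] A. Bounemoura, J. Féjoz, Hamiltonian perturbation theory for ultra-differentiable functions, arXiv:1710.01156.

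[12] J.-C. Yoccoz, Théorème de Siegel, nombres de Bruno et polynômes quadratiques, Astérisque 231 (1995) 3–88.

[13] R.R. Kallman, G.-C. Rota, On the inequality $\|f'\|^2\le4\|f\|\,\|f''\|$, in: Inequalities II, Academic Press, New York, 1970, pp. 187–192.

[14] L. Hörmander, The Analysis of Linear Partial Differential Operators I, Springer, Berlin, 1983.
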